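\documentclass[a4paper,onecolumn,aps,nofootinbib,tightenlines,11pt,notitlepage,pra]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\rec}{\mathrm{rec}}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}

\begin{document}

\title{\Large On Quantum Divergences with an Additive Relative Entropy of Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The relative entropy of recovery measures how well a bipartite target state can be approximated by applying a local channel to another state. It can be defined with any quantum divergence, and it is known to be additive on tensor products for some choices but not for others. We determine all choices for which it is additive. We allow any real-valued function of two full-rank, finite-dimensional states that satisfies the data-processing inequality, assume no continuity, and require additivity for all recovery problems with full-rank targets. Up to a non-negative factor, the solutions are Umegaki's relative entropy with exchanged arguments, the reverse sandwiched R\'enyi relative entropies of order $\alpha\in(0,\frac12]\cup[2,\infty)$, and the max-relative entropy. In particular, no extension of the Kullback-Leibler divergence that satisfies data-processing makes the relative entropy of recovery additive in this sense, and only Umegaki's extension makes the argument flipped variant additive. The main step is to show that additivity forces the optimal dual variables of the divergence to be compatible with tensor products, which in turn determines the divergence.
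\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Relative Entropies of Recovery}

Many quantities in quantum information theory arise from minimizing a relative entropy over a convex set of states, and they often fail to be additive. Since the Kullback-Leibler divergence has many quantum generalizations, one may hope to restore additivity by choosing a better one. We examine this possibility for the relative entropy of recovery, treating the underlying divergence as the unknown.

All Hilbert spaces are finite-dimensional, channels are completely positive and trace-preserving, and logarithms are natural. A \emph{divergence} is a real-valued function $\DD(\rho\|\sigma)$ of two positive definite density operators, defined in every dimension, such that
\begin{align}
\DD\big(\Lambda(\rho)\big\|\Lambda(\sigma)\big)\leq\DD(\rho\|\sigma)
\end{align}
for every channel $\Lambda$ for which the two outputs are positive definite. A \emph{recovery problem} consists of a target state $\rho_{AD}>0$ and a state $\sigma_{AE}$ with $\sigma_A>0$. Following~\cite{sw15,bhos15}, and in the generality of~\cite[Sec.~V]{bft17}, we define its value as
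\begin{align}\label{eq:rec}
\DD^{\rec}(\rho_{AD}\|\sigma_{AE}):=\inf_{\Gamma_{E\to D}}\DD\big(\rho_{AD}\big\|\Gamma_{E\to D}(\sigma_{AE})\big)\,,
\end{align}
where $\Gamma$ runs over the channels with $\Gamma(\sigma_{AE})>0$. (Such channels exist, and data-processing bounds the infimum from below.) We say that $\DD^{\rec}$ is \emph{additive} if any two recovery problems satisfy
\begin{align}\label{eq:add}
\DD^{\rec}(\rho_{AD}\otimes\rho'_{A'D'}\|\sigma_{AE}\otimes\sigma'_{A'E'})=\DD^{\rec}(\rho_{AD}\|\sigma_{AE})+\DD^{\rec}(\rho'_{A'D'}\|\sigma'_{A'E'})\,.
\end{align}
Note that $\sigma_{AE}$ is not required to be a marginal of the target.

Berta and Tomamichel~\cite{bt16} established additivity for the negative logarithm of the fidelity. Berta, Fawzi and Tomamichel~\cite{bft17} proved superadditivity for the measured relative entropy. They also proved additivity for the argument flipped choice $\DD(\rho\|\sigma)=D(\sigma\|\rho)$, where $D(\sigma\|\rho)=\tr[\sigma(\log\sigma-\log\rho)]$ is Umegaki's relative entropy. On the other hand, they saw numerical signs of non-additivity for the sandwiched R\'enyi relative entropy, and Fawzi and Fawzi~\cite{ff18} found numerical counterexamples for $D(\rho\|\sigma)$. More recently, Beigi, Rubboli and Tomamichel~\cite{brt25} gave a single-copy criterion that decides whether a minimized Umegaki or $\alpha$-$z$ R\'enyi relative entropy is additive at a given state.

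These results concern explicit divergences. The supply of candidates is far larger, as Roy's description of all additive quantum R\'enyi divergences by complex interpolation shows~\cite{roy26}. We ask for which divergences~\eqref{eq:add} holds. The answer involves the \emph{reverse sandwiched R\'enyi relative entropy}
\begin{align}\label{eq:rev}
D^{\rev}_\alpha(\rho\|\sigma):=\frac{1}{\alpha-1}\log\tr\Big[\big(\rho^{\gamma/2}\sigma\rho^{\gamma/2}\big)^{1-\alpha}\Big]\quad\text{with}\quad\gamma:=\frac{\alpha}{1-\alpha}\,.
\end{align}
We use this formula on both sides of $\alpha=1$. It is the $\alpha$-$z$ R\'enyi relative entropy~\cite{ad15} with $z=|1-\alpha|$. Its limit for $\alpha\to\infty$ is the max-relative entropy $D_\infty(\rho\|\sigma)=\log\min\{\lambda:\rho\leq\lambda\sigma\}$.

\begin{theorem}\label{th:main}
Let $\DD$ be a divergence. Then $\DD^{\rec}$ is additive if and only if $\DD(\rho\|\sigma)$ is a non-negative multiple of one of the functions
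\begin{align}\label{eq:list}
D(\sigma\|\rho)\,,\qquad D^{\rev}_\alpha(\rho\|\sigma)\ \text{ with }\ \alpha\in\big(0,\tfrac12\big]\cup[2,\infty)\,,\qquad D_\infty(\rho\|\sigma)\,.
\end{align}
\end{theorem}

For $\alpha\leq\frac12$ the solution is the smallest additive quantum R\'enyi divergence of its order, and for $\alpha\geq2$ it is the largest (see~\cite{rubboli26}). No solution exists for the orders in between, which include the Kullback-Leibler divergence.

The new part of Theorem~\ref{th:main} is the `only if' direction. Its closest classical relative is the derivation of inference rules from independence requirements by Shore and Johnson~\cite{sj80}, which leads to the R\'enyi family, as Uffink observed~\cite{uffink95}. After treating the `if' direction in Section~\ref{sec:if}, we determine $\DD$ on commuting states in Section~\ref{sec:classical}. Sections~\ref{sec:dual} and~\ref{sec:unique} deal with non-commuting states.

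%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{The Additive Cases}\label{sec:if}

All functions in~\eqref{eq:list} satisfy data-processing. For $D^{\rev}_\alpha$ this is contained in~\cite{zhang20}, where data-processing for the $\alpha$-$z$ family is shown to hold, in particular, if $0<\alpha<1$ and $z\geq\max\{\alpha,1-\alpha\}$, and if $\alpha\geq2$ and $\alpha-1\leq z\leq\alpha$. The next statement is an application of the method of~\cite[Sec.~V]{bft17}. The favorable additivity properties of the lines $z=|1-\alpha|$ have been used before in other minimization problems~\cite{rtt24}.

\begin{prop}\label{prop:if}
If $\DD$ is one of the divergences in~\eqref{eq:list}, then $\DD^{\rec}$ is additive.
\end{prop}

\begin{proof}
For $D(\sigma\|\rho)$ this is~\cite[Prop.~11]{bft17}, since by continuity it does not matter that we only admit positive definite outputs. In the other cases product channels give `$\leq$' in~\eqref{eq:add}, and we prove `$\geq$'.

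For $M>0$ let $\|M\|_p=\tr[M^p]^{1/p}$, and let $\|M\|_{-\infty}$ be the smallest eigenvalue. Then $\DD(\rho\|\sigma)=-\log\|\rho^{\gamma/2}\sigma\rho^{\gamma/2}\|_{1-\alpha}$, with $\gamma=-1$ if $\alpha=\infty$. The reverse H\"older inequality $\|M\|_{1-\alpha}=\inf_{N>0}\tr[MN]/\|N\|_{1-1/\alpha}$ and a rescaling of $\omega$ give
\begin{align}\label{eq:var}
\DD(\rho\|\sigma)=\sup_{\omega>0}\,g_\rho(\omega)-\log\tr[\sigma\omega]=\sup_{\omega>0}\,g_\rho(\omega)+1-\tr[\sigma\omega]\,,
\end{align}
where $g_\rho(\omega):=\log\|\rho^{-\gamma/2}\omega\rho^{-\gamma/2}\|_{1-1/\alpha}$ is concave in $\omega$ and additive on tensor products. The last expression in~\eqref{eq:var} is convex on all states $\sigma$, so its infimum over the outputs does not change if we admit singular ones. Sion's minimax theorem therefore yields
\begin{align}
\DD^{\rec}(\rho_{AD}\|\sigma_{AE})=\sup_{\omega>0}\,g_\rho(\omega)-\log h(\omega)\quad\text{with}\quad h(\omega):=\max_\Gamma\tr[\omega\,\Gamma(\sigma_{AE})]\,.
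\end{align}
By semidefinite programming duality~\cite[proof of Lem.~8]{bft17}, we have $h(\omega)=\inf\{\tr[S_{AF}\sigma_{AF}]:1_D\otimes S_{AF}\geq\omega_{AD}\otimes1_F\}$ for a purification $\sigma_{AEF}$. Tensor products of feasible operators are feasible. Hence $h$ is submultiplicative on tensor products, and restricting the supremum to product operators proves the claim.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Commuting States and Direct Sums}\label{sec:classical}

From here until the end of Section~\ref{sec:unique}, $\DD$ denotes a divergence for which $\DD^{\rec}$ is additive. Problems with trivial $D$ and $E$ show that $\DD$ itself is additive on tensor products. It follows that $\DD$ vanishes in dimension one, and thus $\DD\geq0$.

\subsection{An Exchange Argument}

A \emph{pair} $x=(\rho,\sigma)$ consists of two positive definite operators of arbitrary trace, considered up to a simultaneous change of basis. It is \emph{classical} if the operators commute. We write $\DD(x)$ for the divergence of the normalized operators, $x\oplus y$ for the direct sum of two pairs, and $xy$ for their tensor product. A number $t>0$ is identified with the one-dimensional pair $(t,t)$. The pairs $(\rho_{AD},\Gamma(\sigma_{AE}))$ that appear in~\eqref{eq:rec} are the \emph{outcomes} of the recovery problem.

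We write $x\succeq y$ if some channel maps $x$ to $y$. This relation is compatible with direct sums and tensor products. Every pair lies between two classical ones,
\begin{align}\label{eq:hat}
\hat x\succeq x\succeq\check x\,.
\end{align}
Here $\check x=(\tr\rho,\tr\sigma)$, and $\hat x=(p,q)$ is Matsumoto's reverse test~\cite{matsumoto10}. To define it, diagonalize $\rho^{-1/2}\sigma\rho^{-1/2}=\sum_i\lambda_i|i\rangle\langle i|$ and set $p_i=\langle i|\rho|i\rangle$ and $q_i=\lambda_ip_i$. The channel prepares $\rho^{1/2}|i\rangle\langle i|\rho^{1/2}/p_i$ on input $i$.

Our first observation is that an optimal outcome stays optimal when it is placed in one branch of a larger pair.

\begin{lemma}\label{lm:exchange}
Let $v$ and $v_*$ be outcomes of a recovery problem, and suppose that $v_*$ attains the infimum. Then all pairs $z$ and $w$ satisfy $\DD(z\oplus wv)\geq\DD(z\oplus wv_*)$.
\end{lemma}

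\begin{proof}
Write the normalization of $z\oplus wv_*$ as $(\rho',\sigma'_0\oplus\sigma'_1)$, acting on a system $A'$. Consider the problem with trivial $D'$, target $\rho'$, and $\sigma'_{A'E'}=\sigma'_0\otimes|0\rangle\langle0|+\sigma'_1\otimes|1\rangle\langle1|$. Its value is $\DD(z\oplus wv_*)$. In the product of the two problems we measure $E'$. On the result $0$ we apply the channel that produces $v_*$, and on the result $1$ the channel that produces $v$. Up to normalization, the outcome is
\begin{align}
v_*z\oplus vwv_*=v_*(z\oplus wv)\,.
\end{align}
Hence~\eqref{eq:add} gives $\DD(v_*)+\DD(z\oplus wv)\geq\DD(v_*)+\DD(z\oplus wv_*)$.
\end{proof}

\subsection{The R\'enyi Order}

For strictly positive probability vectors, let $D_\alpha(p\|q)=\frac1{\alpha-1}\log\sum_ip_i^\alpha q_i^{1-\alpha}$ be the R\'enyi divergence, with the usual limits at $\alpha\in\{1,\infty\}$. To cover both orderings of the arguments we set
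\begin{align}
R_\alpha(p,q):=\begin{cases}D_\alpha(p\|q)&\text{for }\alpha\in[\frac12,\infty]\\ D_{1-\alpha}(q\|p)&\text{for }\alpha\in[-\infty,\frac12]\,,\end{cases}
\end{align}
and extend this to classical pairs by normalizing. This function is continuous in $\alpha$.

Mu, Pomatto, Strack and Tamuz~\cite[Thm.~2]{mpst21} proved that a classical divergence that is additive on products is a mixture of these functions. Thus there is a finite Borel measure $\mu$ on $[-\infty,\infty]$ such that\footnote{Their theorem is stated for general sample spaces, but its proof also applies to finite alphabets alone. By~\cite[Thm.~1]{mpst21}, if $R_\alpha(x)>R_\alpha(y)$ for all $\alpha\in[-\infty,\infty]$, then the normalized pairs satisfy $x^n\succeq y^n$ for large $n$, so that $\DD(x)\geq\DD(y)$. Comparing $x^ku$ with $y^k$ for a fixed non-trivial $u$ and $k\to\infty$ extends this conclusion to weak inequalities. Hence $R(x)-R(y)\mapsto\DD(x)-\DD(y)$ is a positive additive functional on a subgroup of $C([-\infty,\infty])$ that contains a strictly positive function. The Hahn--Banach and Riesz theorems then provide $\mu$.}
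\begin{align}\label{eq:mixture}
\DD(x)=\int R_\alpha(x)\,\mathrm{d}\mu(\alpha)\quad\text{for all classical pairs }x\,.
\end{align}

\begin{lemma}\label{lm:order}
Either $\DD=0$, or $\mu$ is a positive multiple of a point mass.
\end{lemma}

\begin{proof}
If $\mu=0$, then $\DD=0$ by~\eqref{eq:hat}. Otherwise, take qubits $A$ and $D$, a trivial $E$, the maximally mixed state $\sigma_A$, and $\rho_{AD}=\frac15\diag(1,1,1,2)$. By dephasing $D$, it suffices to consider the classical outcomes $v_t$ in which $\diag(1-t,t)$ is prepared on $D$, for $0<t<1$. As a function of $t$, the sum $\sum_ip_i^\alpha q_i^{1-\alpha}$ for $v_t$ is proportional to
\begin{align}
(1-t)^{1-\alpha}+m_\alpha^\alpha\,t^{1-\alpha}\quad\text{with}\quad m_\alpha:=\Big(\frac{1+2^\alpha}2\Big)^{1/\alpha}.
\end{align}
So, up to a term independent of $t$, $R_\alpha(v_t)$ equals $R_\alpha$ of the two distributions $(1-t_\alpha,t_\alpha)$ and $(1-t,t)$, where $t_\alpha=m_\alpha/(1+m_\alpha)$. By continuity this holds for all $\alpha\in[-\infty,\infty]$. In particular, $R_\alpha(v_t)$ is strictly decreasing for $t\leq t_\alpha$ and strictly increasing for $t\geq t_\alpha$. Moreover, $t_\alpha$ increases strictly from $\frac12$ to $\frac23$ with $\alpha$. The continuous function $\DD(v_t)$ therefore has a minimizer $t_*$.

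Fix $t$ and a real number $\beta$ that is not an atom of $\mu$. For real $N$ let $w=(e^{N(1-\beta)},e^{-N\beta})$, and consider
\begin{align}
\delta_\alpha:=R_\alpha(v_t)-R_\alpha(v_{t_*})\quad\text{and}\quad\delta_{\alpha,N}:=R_\alpha(1\oplus wv_t)-R_\alpha(1\oplus wv_{t_*})\,.
\end{align}
Set $\lambda=e^{N(\alpha-\beta)}$. Up to terms that do not depend on the normalized pair $v$, we have
\begin{align}
R_\alpha(1\oplus wv)=\begin{cases}k_\alpha\log\big(1+\lambda e^{R_\alpha(v)/k_\alpha}\big)&\text{for finite }\alpha\notin\{0,1\}\\ \frac{\lambda}{1+\lambda}R_\alpha(v)&\text{for }\alpha\in\{0,1\}\\ \max\{0,R_\alpha(v)\pm N\}&\text{for }\alpha=\pm\infty\,,\end{cases}
\end{align}
where $k_\alpha$ is the prefactor of the logarithm in $R_\alpha$. In all cases $|\delta_{\alpha,N}|\leq|\delta_\alpha|$. As $N\to\infty$, the difference $\delta_{\alpha,N}$ tends to $\delta_\alpha$ for $\alpha>\beta$ and to zero for $\alpha<\beta$. As $N\to-\infty$ the two ranges are interchanged. Lemma~\ref{lm:exchange} states that $\int\delta_{\alpha,N}\,\mathrm{d}\mu\geq0$. By dominated convergence, $t_*$ minimizes each of the functions
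\begin{align}
t\mapsto\int_{\alpha<\beta}R_\alpha(v_t)\,\mathrm{d}\mu(\alpha)\quad\text{and}\quad t\mapsto\int_{\alpha>\beta}R_\alpha(v_t)\,\mathrm{d}\mu(\alpha)\,.
\end{align}
Suppose that the support of $\mu$ contains two points, and choose non-atoms $\beta<\beta'$ strictly between them. The first function for $\beta$ gives $t_*\leq t_\beta$, and the second function for $\beta'$ gives $t_*\geq t_{\beta'}$. This contradicts $t_\beta<t_{\beta'}$.
\end{proof}

We assume from now on that $\DD\neq0$, and call the location $\alpha$ of the point mass the \emph{order} of $\DD$. After rescaling, $\DD$ agrees on classical pairs with $D_\alpha(p\|q)$ if $\alpha>0$ and with $D_{1-\alpha}(q\|p)$ if $\alpha\leq0$.

\subsection{Violation of Additivity for $\alpha<0$}

Negative orders are ruled out because a joint channel can avoid failing on two problems at once, even though failure cannot be avoided on either of them. This is the hedging effect of Molina and Watrous~\cite{mw12}. We realize it with the measurement of Pusey, Barrett and Rudolph~\cite{pbr12}.

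\begin{prop}\label{prop:negative}
The order of $\DD$ satisfies $\alpha\geq0$. If $\alpha=\infty$, then $\DD=D_\infty$.
\end{prop}

\begin{proof}
Suppose that $\beta=1-\alpha\in(1,\infty]$, and let $0<\eps\leq\frac12$. Take qubits $A$, $D$, $E$ and
\begin{align}
\sigma_{AE}=\tfrac12|0\rangle\langle0|\otimes|0\rangle\langle0|+\tfrac12|1\rangle\langle1|\otimes|+\rangle\langle+|\,.
\end{align}
Let $\rho_{AD}$ be diagonal, with entries $\eps/2$ for $a=d$ and $(1-\eps)/2$ for $a\neq d$. The states $|0\rangle$ and $|+\rangle$ cannot be distinguished with error below $\delta=\frac12(1-1/\sqrt2)$. So every output of a channel assigns probability at least $\delta$ to the event $a=d$, which has probability $\eps$ under the target. By data-processing the value of the problem is at least $\log\frac1\eps+\frac\beta{\beta-1}\log\delta$, where the fraction is read as $1$ if $\beta=\infty$.

For two copies, measure $EE'$ in the orthonormal basis
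\begin{align}
\frac{|01\rangle+|10\rangle}{\sqrt2}\,,\quad\frac{|0{-}\rangle+|1{+}\rangle}{\sqrt2}\,,\quad\frac{|{+}1\rangle+|{-}0\rangle}{\sqrt2}\,,\quad\frac{|{+}{-}\rangle+|{-}{+}\rangle}{\sqrt2}\,,
\end{align}
and output $dd'=00,01,10,11$, respectively. Then $dd'=aa'$ never occurs. With probability $\eps$ we replace the result by uniformly random bits. This gives a classical outcome $(p,q)$ with $q>0$. Where $dd'=aa'$ we have $q\leq\eps$ and $p=\eps^2/4$, and elsewhere $p\geq\eps/8$. The value for two copies is thus at most $\log\frac8\eps$, which contradicts~\eqref{eq:add} for small $\eps$.

The second statement is the known uniqueness of the max-relative entropy. The reverse test gives $\DD(\rho\|\sigma)\leq\log\max_i\lambda_i^{-1}=D_\infty(\rho\|\sigma)$. A measurement in a basis that contains a maximizer of $\langle\psi|\rho|\psi\rangle/\langle\psi|\sigma|\psi\rangle$ gives the opposite inequality.
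\end{proof}

\subsection{Direct Sums}

It remains to treat $\alpha\in[0,\infty)$. For a pair $x$ whose operators have traces $a$ and $b$, we define
\begin{align}\label{eq:phi}
\Phi(x):=\begin{cases}\frac1{\alpha-1}Q(x)\quad\text{with}\quad Q(x):=a^\alpha b^{1-\alpha}e^{(\alpha-1)\DD(x)}&\text{for }\alpha\notin\{0,1\}\\ a\big(\DD(x)+\log\frac ab\big)&\text{for }\alpha=1\\ b\big(\DD(x)+\log\frac ba-1\big)&\text{for }\alpha=0\,.\end{cases}
\end{align}
For fixed traces, $\Phi$ is a continuous and strictly increasing function of $\DD$. On a classical pair it is the sum of the terms $\frac1{\alpha-1}p_i^\alpha q_i^{1-\alpha}$, $p_i\log\frac{p_i}{q_i}$, or $q_i\log\frac{q_i}{p_i}-q_i$, respectively.

\begin{prop}\label{prop:sum}
If $\DD$ has order $\alpha\in[0,\infty)$, then $\Phi(x\oplus y)=\Phi(x)+\Phi(y)$ for all pairs $x$ and $y$.
\end{prop}

The proof is given in Appendix~\ref{app:sum}. For $\alpha=1$ the rule holds for every divergence that is additive on tensor products, whereas for the other positive orders it singles out the extreme ones among these~\cite{roy26}. In the latter case we derive it from Lemma~\ref{lm:exchange}.

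We have $\Phi(tx)=t\Phi(x)$, and adding the two blocks of a direct sum is a channel. Proposition~\ref{prop:sum} therefore implies that $\Phi$ is jointly convex. In particular, it is locally Lipschitz continuous.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Optimal Dual Variables}\label{sec:dual}

We keep the assumption $\alpha\in[0,\infty)$. Although we have no formula for $\DD$, convexity provides a substitute for the optimizers in~\eqref{eq:var}. Let $\Omega(\rho,\sigma)$ be the set of Hermitian operators $\omega$ such that
\begin{align}\label{eq:omega}
\Phi(\rho,\tau)+\tr[\omega\tau]\geq\Phi(\rho,\sigma)+\tr[\omega\sigma]\quad\text{for all }\tau>0\,.
\end{align}
This is the negative of the subdifferential of $\Phi(\rho,\cdot)$ at $\sigma$. It is non-empty and locally bounded, and its graph is closed~\cite[Secs.~23--24]{rock70}.

We note two simple facts. First, if $\rho$ and $\sigma$ are diagonal, then dephasing $\tau$ shows that $\Omega(\rho,\sigma)$ contains $(\rho\sigma^{-1})^\alpha$ for $\alpha>0$ and $\log(\rho\sigma^{-1})$ for $\alpha=0$. Every other element has the same diagonal, as one sees by restricting~\eqref{eq:omega} to diagonal $\tau$. Second, for $\alpha>0$ all elements of $\Omega(\rho,\sigma)$ are positive semidefinite. Indeed, for $M>0$ the scaling in~\eqref{eq:phi} gives $\Phi(\rho,\sigma+tM)=o(t)$ as $t\to\infty$, so that $\tr[\omega M]\geq0$.

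To describe the behavior under tensor products we write
\begin{align}
\omega\circ\omega':=\begin{cases}\omega\otimes\omega'&\text{for }\alpha>0\\ \omega\otimes1+1\otimes\omega'&\text{for }\alpha=0\,.\end{cases}
\end{align}

\begin{prop}\label{prop:tensor}
Let $(\rho,\sigma)$ and $(\rho',\sigma')$ be normalized pairs. If $\omega\in\Omega(\rho,\sigma)$ and $\omega'\in\Omega(\rho',\sigma')$, then $\omega\circ\omega'\in\Omega(\rho\otimes\rho',\sigma\otimes\sigma')$.
\end{prop}

We first bound the derivative of $\Phi$ when one of the two factors is a generic classical pair. For $P=\diag(p_i)>0$ let $\omega_P=P^\alpha$ if $\alpha>0$ and $\omega_P=\log P$ if $\alpha=0$.

\begin{lemma}\label{lm:derivative}
Let $(\rho',\sigma')$ be a normalized pair such that $\Phi(\rho',\cdot)$ is differentiable at $\sigma'$, with gradient $-\omega'$. Suppose that none of the numbers $p_j/p_i$ with $i\neq j$ is a quotient of two eigenvalues of $T=\sigma'\rho'^{-1}$. Then, for every Hermitian $\Delta$ and $t\to0$, we have
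\begin{align}
\Phi(P\otimes\rho',1\otimes\sigma'+t\Delta)\leq\Phi(P\otimes\rho',1\otimes\sigma')-t\tr[(\omega_P\circ\omega')\Delta]+o(t)\,.
\end{align}
\end{lemma}

\begin{proof}
Write $\Delta=\sum_{ij}|i\rangle\langle j|\otimes\Delta_{ij}$. We show that, to first order, the off-diagonal blocks can be created by a channel. Given operators $a_{ij}$ for $i\neq j$, set $V_j=|j\rangle\otimes1+t\sum_{i\neq j}|i\rangle\otimes a_{ij}$. Let $\Lambda_t$ be the channel with Kraus operators $V_j(V_j^\dagger V_j)^{-1/2}(\langle j|\otimes1)$. Since $V_j^\dagger V_j=1+O(t^2)$, it acts on block diagonal operators as
\begin{align}
\Lambda_t\Big(\bigoplus_jY_j\Big)=\bigoplus_jY_j+t\sum_{i\neq j}|i\rangle\langle j|\otimes\big(a_{ij}Y_j+Y_ia_{ji}^\dagger\big)+O(t^2)\,.
\end{align}
For each $i<j$ we choose $a=a_{ij}$ and $b=a_{ji}^\dagger$ such that
\begin{align}
p_ja\rho'+p_i\rho'b=0\quad\text{and}\quad a\sigma'+\sigma'b=\Delta_{ij}\,.
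\end{align}
Eliminating $b$ leaves the Sylvester equation $aT-\frac{p_j}{p_i}Ta=\Delta_{ij}\rho'^{-1}$. It has a solution because the spectra of $T$ and $\frac{p_j}{p_i}T$ are disjoint. With this choice, $\Lambda_t$ maps $\bigoplus_i(p_i\rho',\sigma'+t\Delta_{ii})$ to $(P\otimes\rho',1\otimes\sigma'+t\Delta)$, up to an error $O(t^2)$. Lipschitz continuity, data-processing and Proposition~\ref{prop:sum} give
\begin{align}
\Phi(P\otimes\rho',1\otimes\sigma'+t\Delta)\leq\sum_i\Phi(p_i\rho',\sigma'+t\Delta_{ii})+O(t^2)\,.
\end{align}
By~\eqref{eq:phi}, the gradient of $\Phi(p_i\rho',\cdot)$ at $\sigma'$ is $-p_i^\alpha\omega'$ for $\alpha>0$ and $-\omega'-\log p_i$ for $\alpha=0$. Expanding the sum proves the claim.
\end{proof}

We now transfer this information to a general first factor. To do so, we let $(\rho,\sigma)$ compete in a recovery problem with a classical pair that has almost the same dual variable.

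\begin{proof}[Proof of Proposition~\ref{prop:tensor}]
The subdifferential of a finite convex function on an open set is the closed convex hull of the limits of its gradients at nearby points~\cite[Thm.~25.6]{rock70}. The asserted inequality~\eqref{eq:omega} is preserved under limits of $(\sigma',\omega')$ and under convex combinations of $\omega'$. We may thus assume that $x'=(\rho',\sigma')$ is a point of differentiability.

Fix $\eps>0$. Working in an eigenbasis of $\omega$, choose $P$ as in Lemma~\ref{lm:derivative} with $\omega\leq\omega_P\leq\omega+\eps1$. For $\alpha>0$ this is possible because $\omega\geq0$. For $\lambda>0$, consider the recovery problem in which $D$ is a qubit, the target is $\rho\oplus\lambda P$, and $\sigma_{AE}$ is a purification of $\sigma+\lambda1$. We omit the normalization factors, which are the same for all outcomes. Since $\sigma_{AE}$ is pure, the channels on $E$ produce exactly the extensions of $\sigma+\lambda1$ to $AD$. One outcome is
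\begin{align}
v=(\rho,\sigma)\oplus(\lambda P,\lambda1)\,.
\end{align}
After dephasing $D$, any outcome takes the form $(\rho,\tau_0)\oplus(\lambda P,\tau_1)$ with $\tau_0+\tau_1=\sigma+\lambda1$. Using $\omega\in\Omega(\rho,\sigma)$ and $\omega_P\in\Omega(\lambda P,\lambda1)$, we find
\begin{align}
\Phi(\rho,\tau_0)+\Phi(\lambda P,\tau_1)\geq\Phi(v)+\tr[(\omega_P-\omega)(\tau_0-\sigma)]\geq\Phi(v)-\eps\,.
\end{align}
So $v$ minimizes $\Phi$ up to $\eps$, for every $\lambda$.

As the second problem we take the target $\rho'$, a trivial $D'$, and a purification of $\sigma'$. Its only outcome is $x'$. Among pairs with fixed traces, tensoring with $x'$ multiplies differences of $\Phi$ by a constant $C$, namely $C=Q(x')$ for $\alpha\notin\{0,1\}$ and $C=1$ otherwise. By~\eqref{eq:add}, every outcome $u$ of the product problem therefore satisfies $\Phi(u)\geq\Phi(vx')-C\eps$.

In the product problem, every extension of $(\sigma+\lambda1)\otimes\sigma'$ to $AA'D$ can be produced. Let $\tau>0$ on $AA'$ and set $\Delta=\sigma\otimes\sigma'-\tau$. For large $\lambda$, the operator $\tau\oplus(\lambda1\otimes\sigma'+\Delta)$ is a positive definite extension. Hence
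\begin{align}
\Phi(\rho\otimes\rho',\tau)+\lambda\Big(\Phi\big(P\otimes\rho',1\otimes\sigma'+\tfrac1\lambda\Delta\big)-\Phi(P\otimes\rho',1\otimes\sigma')\Big)\geq\Phi(\rho\otimes\rho',\sigma\otimes\sigma')-C\eps\,.
\end{align}
We let $\lambda\to\infty$, using Lemma~\ref{lm:derivative}, and then $\eps\to0$. This gives
\begin{align}
\Phi(\rho\otimes\rho',\tau)-\tr[(\omega\circ\omega')\Delta]\geq\Phi(\rho\otimes\rho',\sigma\otimes\sigma')\,,
\end{align}
which is~\eqref{eq:omega} for $\omega\circ\omega'$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Uniqueness of the Divergence}\label{sec:unique}

\subsection{Argument Flipped Relative Entropy}

At order zero, Proposition~\ref{prop:tensor} allows us to use the argument behind the characterizations of Umegaki's relative entropy by Matsumoto~\cite{matsumoto10} and by Wilming, Gallego and Eisert~\cite{wge17}. It takes the place of their continuity and superadditivity axioms.

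\begin{prop}\label{prop:zero}
If $\DD$ has order $\alpha=0$, then $\DD(\rho\|\sigma)=D(\sigma\|\rho)$.
\end{prop}

\begin{proof}
By data-processing, $n\DD(\rho\|\sigma)$ is at least the measured relative entropy of $\sigma^{\otimes n}$ with respect to $\rho^{\otimes n}$. The latter is $nD(\sigma\|\rho)+o(n)$ by the theorem of Hiai and Petz~\cite{hp91}, which proves `$\geq$'.

Conversely, let $R>D(\sigma\|\rho)$. By the asymptotic equipartition property of the smooth max-relative entropy~\cite[Ch.~6]{tomamichel16}, there are states $\tau_n\leq e^{nR}\rho^{\otimes n}$ with $\|\tau_n-\sigma^{\otimes n}\|_1\to0$. Mixing in $\rho^{\otimes n}$ with weight $1/n$ makes them positive definite. The reverse test shows that $\DD(\rho^{\otimes n}\|\tau_n)\leq nR$. Take $\omega\in\Omega(\rho,\sigma)$. By Proposition~\ref{prop:tensor}, the set $\Omega(\rho^{\otimes n},\sigma^{\otimes n})$ contains an operator of norm at most $n\|\omega\|_\infty$. Therefore
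\begin{align}
n\DD(\rho\|\sigma)\leq\DD(\rho^{\otimes n}\|\tau_n)+n\|\omega\|_\infty\|\tau_n-\sigma^{\otimes n}\|_1\leq nR+o(n)\,,
\end{align}
and letting $n\to\infty$ and $R\to D(\sigma\|\rho)$ proves `$\leq$'.
\end{proof}

\subsection{Reverse Sandwiched R\'enyi Relative Entropy}

Now let $\alpha\in(0,\infty)$. By~\eqref{eq:omega}, a unitary that commutes with $\rho$ cannot decrease $\tr[\omega\sigma]$ when it acts on $\sigma$. By Proposition~\ref{prop:tensor} the same is true for all tensor products. This resembles complete passivity in thermodynamics~\cite{pw78}, and it is similarly restrictive.

A \emph{triple} is a list of numbers of the form
\begin{align}
(r,\xi,\zeta)=\Big(\frac{\rho_i}{\rho_j},\,\langle i|\sigma\omega|j\rangle,\,\langle i|\omega\sigma|j\rangle\Big)\,,
\end{align}
where $(\rho,\sigma)$ is a normalized pair in any dimension, $\omega\in\Omega(\rho,\sigma)$, and $|i\rangle$, $|j\rangle$ belong to an eigenbasis of $\rho$, with eigenvalues $\rho_i$, $\rho_j$. Triples have three properties.
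\begin{enumerate}
\setlength\itemsep{0.1em}
\item[(a)] The entrywise product of two triples is a triple, by Proposition~\ref{prop:tensor}.
\item[(b)] If $(r,\xi,\zeta)$ is a triple, then so is $(1/r,\bar\zeta,\bar\xi)$, by exchanging $i$ and $j$.
\item[(c)] If $(1,\xi,\zeta)$ is a triple, then $\xi=\zeta$. Indeed, for a Hermitian $K$ that commutes with $\rho$, the function $\tr[\omega e^{\mathrm{i}tK}\sigma e^{-\mathrm{i}tK}]$ is minimal at $t=0$. Hence $\tr[K(\sigma\omega-\omega\sigma)]=0$, and the commutator has vanishing compression to each eigenspace of $\rho$.
\end{enumerate}
Together they show that two triples $(r,\xi,\zeta)$ and $(r,\xi',\zeta')$ with the same $r$ satisfy $\xi\bar\zeta'=\zeta\bar\xi'$. Taking them equal, we see that $\xi\bar\zeta$ is real. It follows that the quotient
\begin{align}
\chi(r):=\xi/\zeta\in\mathbb{R}\cup\{\infty\}
\end{align}
is the same for all triples with first entry $r$ and $(\xi,\zeta)\neq(0,0)$. Whenever such a triple exists, (a) gives
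\begin{align}\label{eq:power}
\chi(r^n)=\chi(r)^n\quad\text{for all }n\in\mathbb{N}\,.
\end{align}
Since $\chi$ does not depend on the states, we can evaluate it on two nearby qubit states.

\begin{lemma}\label{lm:qubit}
Let $r>1$, $p_1=\frac r{1+r}$ and $p_2=\frac1{1+r}$. Then $\chi(r)$ is defined, and
\begin{align}\label{eq:kappa}
\chi(r)=\frac{1-\kappa p_1}{1-\kappa p_2}\quad\text{for some}\quad\kappa\in\Big[2\alpha,\frac\alpha{2p_1p_2}\Big]\,.
\end{align}
\end{lemma}

\begin{proof}
Let $\rho=\diag(p_1,p_2)$ and $S=|1\rangle\langle2|+|2\rangle\langle1|$, and consider the convex function $k(t)=\Phi(\rho,\rho+tS)-\Phi(\rho,\rho)$ for small $t$. For the two distributions $(\frac12,\frac12)$ and $(\frac{1+s}2,\frac{1-s}2)$, the value of $\Phi$ exceeds $\Phi(\rho,\rho)$ by $\frac\alpha2s^2+o(s^2)$. Measuring $S$ turns $(\rho,\rho+tS)$ into this classical pair with $s=2t$. The reverse test of $(\rho,\rho+tS)$ is this classical pair with $s=t/\sqrt{p_1p_2}$. Thus
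\begin{align}\label{eq:kbounds}
2\alpha-o(1)\leq\kappa_\delta:=\frac{k(\delta)}{\delta^2}\leq\frac\alpha{2p_1p_2}+o(1)\quad\text{as }\delta\searrow0\,.
\end{align}
The function $k(t)-\kappa_\delta t^2$ vanishes at $0$ and at $\delta$, so it has a local extremum at some $t\in(0,\delta)$. At this point $2\kappa_\delta t$ lies between the one-sided derivatives of $k$ and is therefore a subgradient of $k$. By the chain rule for subdifferentials~\cite[Thm.~23.9]{rock70}, there is an $\omega\in\Omega(\rho,\rho+tS)$ with $-\tr[\omega S]=2\kappa_\delta t$, that is, $\re\omega_{12}=-\kappa_\delta t$. The triple with $i=1$ and $j=2$ satisfies
\begin{align}
\re\xi=\re(p_1\omega_{12}+t\omega_{22})=t(\omega_{22}-\kappa_\delta p_1)\,,\qquad\re\zeta=\re(t\omega_{11}+p_2\omega_{12})=t(\omega_{11}-\kappa_\delta p_2)\,.
\end{align}
Along a suitable sequence $\delta\to0$, the numbers $\kappa_\delta$ converge to some $\kappa$ in the stated interval, and $\omega$ converges to an element of $\Omega(\rho,\rho)$. The diagonal entries of this limit equal $1$. So $(\re\xi,\re\zeta)/t$ tends to $(1-\kappa p_1,1-\kappa p_2)$, which is non-zero as $p_1\neq p_2$. Hence $\chi(r)$ is defined. As it is real or infinite, it is also the quotient of the real parts, and the claim follows in the limit.
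\end{proof}

\begin{prop}\label{prop:positive}
If $\DD$ has order $\alpha\in(0,\infty)$, then $\alpha\leq\frac12$ or $\alpha\geq2$, and $\DD=D^{\rev}_\alpha$.
\end{prop}

\begin{proof}
If $\alpha=1$, then~\eqref{eq:kappa} gives $\kappa p_1\geq2p_1>1$ and $\kappa p_2\leq\frac1{2p_1}<1$. Thus $\chi(r)$ is finite and negative for all $r>1$, which contradicts $\chi(r^2)=\chi(r)^2$.

Let $\alpha\neq1$. As $r\searrow1$ we have $p_{1,2}=\frac12\pm\frac14\log r+O(\log^2r)$ and $\kappa=2\alpha+O(\log^2r)$. Hence $\chi(r)=1-\gamma\log r+O(\log^2r)$, with $\gamma$ as in~\eqref{eq:rev}. For every $r>1$, Eq.~\eqref{eq:power} now yields
\begin{align}\label{eq:chi}
\chi(r)=\lim_{n\to\infty}\chi\big(r^{1/n}\big)^n=r^{-\gamma}\,.
\end{align}
We insert this into~\eqref{eq:kappa}, which becomes $\kappa(p_1-r^{-\gamma}p_2)=1-r^{-\gamma}$, and let $r\to\infty$. For $\alpha<1$ we have $\gamma>0$ and $\kappa\to1$, so the lower bound on $\kappa$ requires $\alpha\leq\frac12$. For $\alpha>1$ we have $-\gamma>1$ and $\kappa p_2=(r^{-\gamma}-1)/(r^{-\gamma}-r)\to1$, so the upper bound requires $\alpha\geq2$.

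It remains to identify $\DD$. By~\eqref{eq:chi}, (b) and (c), every triple satisfies $\xi=r^{-\gamma}\zeta$. In operator form this reads
\begin{align}\label{eq:commute}
\rho^\gamma\sigma\omega=\omega\sigma\rho^\gamma\quad\text{for all }\omega\in\Omega(\rho,\sigma)\,.
\end{align}
This also holds if $\sigma$ is not normalized, because $\Omega(\rho,b\sigma)=b^{-\alpha}\Omega(\rho,\sigma)$ for $b>0$. Fix a state $\rho$ and consider the convex function
\begin{align}
\Psi(M):=\Phi\big(\rho,\rho^{-\gamma/2}M\rho^{-\gamma/2}\big)\quad\text{for }M>0\,.
\end{align}
Its subgradients at $M=\rho^{\gamma/2}\sigma\rho^{\gamma/2}$ are the operators $-\rho^{-\gamma/2}\omega\rho^{-\gamma/2}$ with $\omega\in\Omega(\rho,\sigma)$, and~\eqref{eq:commute} says that they commute with $M$. For a Hermitian $K$ and $M_t=e^{\mathrm{i}tK}Me^{-\mathrm{i}tK}$, the subgradient inequality at $M_t$ therefore gives $\Psi(M_{t+s})\geq\Psi(M_t)-O(s^2)$ for both signs of $s$. So the Lipschitz function $t\mapsto\Psi(M_t)$ has derivative zero wherever it is differentiable, and it is constant.

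Thus $\Psi(M)$ depends only on the eigenvalues $m_i$ of $M$, and we may compute it assuming that $M$ commutes with $\rho$. The classical formula gives
\begin{align}
(\alpha-1)\Psi(M)=\sum_i\rho_i^\alpha\big(\rho_i^{-\gamma}m_i\big)^{1-\alpha}=\tr\big[M^{1-\alpha}\big]\,.
\end{align}
In view of~\eqref{eq:rev} and~\eqref{eq:phi}, this means that $\DD=D^{\rev}_\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The `if' direction is Proposition~\ref{prop:if}. Conversely, let $\DD\neq0$ have an additive $\DD^{\rec}$. By Lemma~\ref{lm:order} it has an order $\alpha$. Proposition~\ref{prop:negative} excludes $\alpha<0$ and settles $\alpha=\infty$. Propositions~\ref{prop:zero} and~\ref{prop:positive} cover the remaining orders.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Consequences for Quantum Relative Entropies}

We return to the hope of restoring additivity by a different generalization of the Kullback-Leibler divergence.

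\begin{cor}\label{cor:kl}
Let $\DD$ be a divergence that agrees with the Kullback-Leibler divergence on commuting states.
\begin{enumerate}
\setlength\itemsep{0.1em}
\item[(i)] $\DD^{\rec}$ is not additive.
\item[(ii)] The argument flipped quantity $\inf_\Gamma\DD(\Gamma(\sigma_{AE})\|\rho_{AD})$ is additive if and only if $\DD$ is Umegaki's relative entropy.
\item[(iii)] If $\DD$ is additive on tensor products, then some recovery problem satisfies
\begin{align}
\DD^{\rec}\big(\rho_{AD}^{\otimes2}\big\|\sigma_{AE}^{\otimes2}\big)<2\,\DD^{\rec}(\rho_{AD}\|\sigma_{AE})\,.
\end{align}
\end{enumerate}
\end{cor}

\begin{proof}
For (i) and (ii), apply Theorem~\ref{th:main} to $\DD$ and to $\DD$ with exchanged arguments. In the situation of (iii), $\DD^{\rec}$ is subadditive, and by (i) it is strictly subadditive on some two problems. We may assume that they have the same output system $D$, because appending a maximally mixed output system to a target changes none of the values.

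Form the problem on $A=A_1\oplus A_2$ and $E=E_1\oplus E_2$ whose target and initial state are the uniform mixtures of the given ones. Its outcomes are exactly the pairs $\frac12v_1\oplus\frac12v_2$, where $v_i$ is an outcome of the $i$-th problem. The proof of Proposition~\ref{prop:sum} for $\alpha=1$ uses only data-processing, additivity on tensor products and the classical values, so it applies to $\DD$. Hence the value of the new problem is the average of the two values. In the same way, its value for two copies is the average of the values of the four product problems. Each of these is at most the corresponding sum, and two of them are strictly smaller.
\end{proof}

By (iii), regularization is needed for every additive extension, including the Belavkin--Staszewski relative entropy and all those constructed in~\cite{roy26}. We can also decide the additivity question of~\cite[Sec.~V\,C]{bft17} for every order.

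\begin{cor}
For the sandwiched R\'enyi relative entropy of order $\alpha\in[\frac12,\infty]$, Eq.~\eqref{eq:add} holds for all recovery problems if and only if $\alpha\in\{\frac12,\infty\}$. For Petz' R\'enyi relative entropy $\frac1{\alpha-1}\log\tr[\rho^\alpha\sigma^{1-\alpha}]$ of order $\alpha\in(0,2]$, it holds if and only if $\alpha=2$.
\end{cor}

\begin{proof}
In the three stated cases the divergence appears in~\eqref{eq:list}. The orders in $(\frac12,2)$ are excluded by Theorem~\ref{th:main}. For the remaining orders we show that the divergence differs from $D^{\rev}_\alpha$. Let $\rho$ tend to a pure state $|\psi\rangle$ that is not an eigenvector of $\sigma$. Then each divergence tends to $-\frac1s\log\langle\psi|\sigma^s|\psi\rangle$, which is strictly decreasing in $s$. Here $s=\frac{1-\alpha}\alpha$ in the sandwiched case and $s=1-\alpha$ in Petz' case, while for $D^{\rev}_\alpha$ we have $s=1$ if $\alpha\leq\frac12$ and $s=-1$ if $\alpha\geq2$.
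\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Conclusion}

On full-rank states in finite dimensions, data-processing and the additivity of recovery leave a single family of divergences, with a gap between the orders $\frac12$ and $2$. The fidelity and the argument flipped relative entropy, whose additivity was found in~\cite{bt16,bft17}, are the two endpoints of one of its branches.

Our proof uses recovery problems in which the initial state and the target are chosen independently. The problems related to the conditional mutual information are more special, with target $\rho_{ABC}$ and initial state $\rho_{AB}$. We do not know whether additivity on this subclass alone leads to the same list. It would also be interesting to treat divergences on singular states, where further candidates such as the min-relative entropy appear.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

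\appendix

\section{Proof of Proposition~\ref{prop:sum}}\label{app:sum}

Let $\hat x\succeq x\succeq\check x$ and $\hat y\succeq y\succeq\check y$, where the outer pairs may be any classical pairs with this property. Then $(x\oplus y)\hat x\succeq x(\hat x\oplus\check y)$ and $x(\check x\oplus\hat y)\succeq(x\oplus y)\check x$. As $\DD$ is additive on tensor products, we obtain
\begin{align}\label{eq:sandwich}
\DD(\hat x\oplus\check y)-\DD(\hat x)\leq\DD(x\oplus y)-\DD(x)\leq\DD(\check x\oplus\hat y)-\DD(\check x)\,.
\end{align}
So the effect of adding a direct summand is bounded on both sides by classical quantities.

\begin{proof}[Proof for $\alpha\notin\{0,1\}$]
The function $Q$ is multiplicative on tensor products and additive on direct sums of classical pairs. For classical pairs $c$ and $c'$ we apply~\eqref{eq:sandwich} to $cx$ and $c'y$. It shows that $Q(cx\oplus c'y)/Q(cx)-1$ lies between $Q(c'\check y)/Q(c\hat x)$ and $Q(c'\hat y)/Q(c\check x)$. Hence there is a $\theta\geq1$, depending only on $x$ and $y$, such that
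\begin{align}\label{eq:theta}
\theta^{-1}Q(c')\leq Q(cx\oplus c'y)-Q(c)Q(x)\leq\theta\,Q(c')\,.
\end{align}

We first show that classical coefficients enter only through their value of $Q$. Suppose that $Q(c)<Q(c')$, and let $e_n=\bigoplus_{k=0}^{n-1}c^kc'^{\,n-1-k}$. Since $ce_n\oplus c'^{\,n}=c'e_n\oplus c^n$, we have
\begin{align}
e_n(x\oplus cy)\oplus c'^{\,n}y=e_n(x\oplus c'y)\oplus c^ny\,.
\end{align}
We apply the lower bound in~\eqref{eq:theta} to the left side and the upper bound to the right side. This gives $Q(e_n)Q(x\oplus cy)\leq Q(e_n)Q(x\oplus c'y)+\theta'Q(c)^n$, with $\theta'$ independent of $n$. As $Q(e_n)\geq Q(c')^{n-1}$, the limit $n\to\infty$ yields
\begin{align}\label{eq:monotone}
Q(x\oplus cy)\leq Q(x\oplus c'y)\,.
\end{align}
In particular, for any two pairs the function $G(s,t):=Q(sx\oplus ty)$ is non-decreasing in $s,t>0$. It is also homogeneous of degree one, and therefore locally Lipschitz continuous. Using~\eqref{eq:monotone} to compare each coefficient in turn with numbers slightly above and below its value of $Q$, we conclude that
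\begin{align}\label{eq:G}
Q(cx\oplus c'y)=G\big(Q(c),Q(c')\big)\quad\text{for all classical pairs }c,c'\,.
\end{align}

It remains to prove that $G(s,t)=sQ(x)+tQ(y)$. By~\eqref{eq:G} it is enough to consider normalized pairs $x=(\rho_0,\sigma_0)$ and $y=(\rho_1,\sigma_1)$. They can be converted by channels to and from $(\rho_0\otimes\sigma_1,\sigma_0\otimes\sigma_1)$ and $(\sigma_0\otimes\rho_1,\sigma_0\otimes\sigma_1)$, respectively. So we may also assume that $\sigma_0=\sigma_1=\sigma$.

Consider the recovery problem with a qubit $D$, a trivial $E$, the target $\frac12\rho_0\oplus\frac12\rho_1$, and $\sigma_A=\sigma$. After dephasing $D$, its outcomes are $v_u=(\frac12,u)x\oplus(\frac12,1-u)y$ with $0<u<1$. By~\eqref{eq:G},
\begin{align}
Q(v_u)=G(\eta(u))\quad\text{with}\quad\eta(u):=2^{-\alpha}\big(u^{1-\alpha},(1-u)^{1-\alpha}\big)\,.
\end{align}
For $\alpha>1$ we have to minimize this function, and by~\eqref{eq:theta} it diverges at both ends of the interval. For $\alpha<1$ we have to maximize it. By~\eqref{eq:theta} it tends to $2^{-\alpha}Q(y)$ as $u\to0$ and exceeds this limit for small $u$, since $u^{1-\alpha}/u\to\infty$. The analogous statement holds for $u\to1$. In both cases there is an optimal $u_*\in(0,1)$.

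Now we apply Lemma~\ref{lm:exchange} with $z=b_1x\oplus b_2y$ and $w=\lambda$, for positive numbers $b=(b_1,b_2)$ and $\lambda$. Together with~\eqref{eq:G}, it shows that $u\mapsto G(b+\lambda\eta(u))$ has an extremum at $u_*$. Every point of the open quadrant can be written as $b+\lambda\eta(u_*)$. Hence the derivative of $G$ in the direction $\eta'(u_*)$ vanishes wherever $G$ is differentiable. Being locally Lipschitz, $G$ is constant in this direction, so it is a function of $u_*^\alpha s+(1-u_*)^\alpha t$. By homogeneity $G$ is linear. Finally, \eqref{eq:theta} identifies its coefficients as $Q(x)$ and $Q(y)$.
\end{proof}

\begin{proof}[Proof for $\alpha\in\{0,1\}$]
Here we use only data-processing, additivity on tensor products and the values on classical pairs. By exchanging the arguments it thus suffices to treat $\alpha=1$. For a pair with traces $a$ and $b$, let $L(x)=\Phi(x)/a=\DD(x)+\log\frac ab$. This function is additive on tensor products, is monotone under $\succeq$, and satisfies~\eqref{eq:sandwich}. On a classical pair it is the mean of $\log\frac{p_i}{q_i}$ with weights proportional to $p_i$.

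By homogeneity we may assume that the first operators of $x$ and $y$ have traces $p$ and $1-p$. Expand $(x\oplus y)^n=X\oplus Y$, where $X$ collects the products in which the number $k$ of factors $x$ satisfies $|k-np|\leq n^{2/3}$. Define $\hat X$, $\hat Y$ and $\check X$, $\check Y$ by substituting the pairs from~\eqref{eq:hat} for $x$ and $y$. In these classical pairs all log-likelihood ratios are $O(n)$. By the law of large numbers, the first operator of $Y$ has trace $o(1)$. Hence both bounds in~\eqref{eq:sandwich} for $X$ and $Y$ are $o(n)$, and we get
\begin{align}
nL(x\oplus y)=L(X)+o(n)\quad\text{and likewise}\quad nL(\check x\oplus\check y)=L(\check X)+o(n)\,.
\end{align}
Let $x_0$ and $y_0$ be the normalizations of $x$ and $y$, and let $k_-$ and $k_+$ be the extreme values of $k$ in $X$. Discarding tensor factors shows that
\begin{align}
\check X\,x_0^{k_+}y_0^{n-k_-}\succeq X\succeq\check X\,x_0^{k_-}y_0^{n-k_+}\,.
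\end{align}
Therefore $L(X)=L(\check X)+np\,\DD(x)+n(1-p)\,\DD(y)+o(n)$. Dividing by $n$ and taking the limit gives
\begin{align}
\Phi(x\oplus y)=\Phi(\check x)+\Phi(\check y)+p\,\DD(x)+(1-p)\,\DD(y)=\Phi(x)+\Phi(y)\,,
\end{align}
as claimed.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\begin{thebibliography}{99}

\bibitem{sw15} K.~P. Seshadreesan and M.~M. Wilde, ``Fidelity of recovery, squashed entanglement, and measurement recoverability'', Phys. Rev. A \textbf{92}, 042321 (2015).

\bibitem{bhos15} F.~G.~S.~L. Brand\~ao, A.~W. Harrow, J.~Oppenheim, and S.~Strelchuk, ``Quantum conditional mutual information, reconstructed states, and state redistribution'', Phys. Rev. Lett. \textbf{115}, 050501 (2015).

\bibitem{bft17} M.~Berta, O.~Fawzi, and M.~Tomamichel, ``On variational expressions for quantum relative entropies'', Lett. Math. Phys. \textbf{107}, 2239 (2017), arXiv:1512.02615.

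\bibitem{bt16} M.~Berta and M.~Tomamichel, ``The fidelity of recovery is multiplicative'', IEEE Trans. Inf. Theory \textbf{62}, 1758 (2016).

\bibitem{ff18} H.~Fawzi and O.~Fawzi, ``Efficient optimization of the quantum relative entropy'', J. Phys. A \textbf{51}, 154003 (2018).

\bibitem{brt25} S.~Beigi, R.~Rubboli, and M.~Tomamichel, ``Additivity of quantum relative entropies as a single-copy criterion'', arXiv:2507.05696.

\bibitem{roy26} P.~Roy, ``Characterization of additive quantum R\'enyi divergences'', arXiv:2612.50025.

\bibitem{ad15} K.~M.~R. Audenaert and N.~Datta, ``$\alpha$-$z$-R\'enyi relative entropies'', J. Math. Phys. \textbf{56}, 022202 (2015).

\bibitem{rubboli26} R.~Rubboli, ``Maximal R\'enyi relative entropy for $\alpha>2$'', arXiv:2608.01124.

\bibitem{sj80} J.~E. Shore and R.~W. Johnson, ``Axiomatic derivation of the principle of maximum entropy and the principle of minimum cross-entropy'', IEEE Trans. Inf. Theory \textbf{26}, 26 (1980).

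\bibitem{uffink95} J.~Uffink, ``Can the maximum entropy principle be explained as a consistency requirement?'', Stud. Hist. Philos. Mod. Phys. \textbf{26}, 223 (1995).

\bibitem{zhang20} H.~Zhang, ``From Wigner-Yanase-Dyson conjecture to Carlen-Frank-Lieb conjecture'', Adv. Math. \textbf{365}, 107053 (2020).

\bibitem{rtt24} R.~Rubboli, R.~Takagi, and M.~Tomamichel, ``Mixed-state additivity properties of magic monotones based on quantum relative entropies for single-qubit states and beyond'', Quantum \textbf{8}, 1492 (2024).

\bibitem{matsumoto10} K.~Matsumoto, ``Reverse test and characterization of quantum relative entropy'', arXiv:1010.1030.

\bibitem{mpst21} X.~Mu, L.~Pomatto, P.~Strack, and O.~Tamuz, ``From Blackwell dominance in large samples to R\'enyi divergences and back again'', Econometrica \textbf{89}, 475 (2021), arXiv:1906.02838.

\bibitem{mw12} A.~Molina and J.~Watrous, ``Hedging bets with correlated quantum strategies'', Proc. R. Soc. A \textbf{468}, 2614 (2012).

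\bibitem{pbr12} M.~F. Pusey, J.~Barrett, and T.~Rudolph, ``On the reality of the quantum state'', Nature Phys. \textbf{8}, 475 (2012).

\bibitem{rock70} R.~T. Rockafellar, \emph{Convex Analysis} (Princeton University Press, 1970).

\bibitem{wge17} H.~Wilming, R.~Gallego, and J.~Eisert, ``Axiomatic characterization of the quantum relative entropy and free energy'', Entropy \textbf{19}, 241 (2017).

\bibitem{hp91} F.~Hiai and D.~Petz, ``The proper formula for relative entropy and its asymptotics in quantum probability'', Commun. Math. Phys. \textbf{143}, 99 (1991).

\bibitem{tomamichel16} M.~Tomamichel, \emph{Quantum Information Processing with Finite Resources} (Springer, 2016).

\bibitem{pw78} W.~Pusz and S.~L. Woronowicz, ``Passive states and KMS states for general quantum systems'', Commun. Math. Phys. \textbf{58}, 273 (1978).

\end{thebibliography}

\end{document}
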